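# Exact Regret Asymptotics for Stochastic Repeated Second-price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder in repeated second-price auctions learns what the item is worth only in the rounds that she wins. In the stochastic setting, Achddou, Cappé and Garivier (2021) proved $O(\log^2T)$ regret bounds for UCB-like algorithms, and an $\Omega(\log T)$ lower bound for optimistic strategies. We determine the optimal regret, including its constant. Let $v$ and $w$ be the mean and variance of the value, and let $F$ be the distribution function of the highest competing bid. A simple algorithm, which knows neither $F$ nor $T$, has regret at most $\big(\frac{wF'(v)}{2F(v)}+o(1)\big)\log T$. For every $F$, no strategy does better outside a null set of means. For regular $F$, we identify the minimax regret up to an *additive* constant. Against uniform bids, for example, it equals $\frac12\log T-\log\log T+O(1)$. Finally, we show that the factor $\log^2T$ is unavoidable for optimistic strategies, and we find the exact leading constant of kl-UCBID.

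## 1. Introduction

In a second-price auction, a bidder who knows her expected value should simply bid it. An advertiser seldom knows this quantity, and must estimate it from the placements that she buys. Bidding too low stops the flow of data, so the usual remedy is to bid an upper confidence bound. We ask how much a bidder must lose while she learns, and how much of the loss of existing algorithms is caused by this remedy.

### 1.1 Model

We use the model of Weed et al. (2016) and Achddou et al. (2021). In round $t$ the bidder chooses $B_t\in[0,1]$, and the highest competing bid is $M_t\in[0,1]$. If $M_t\le B_t$, she pays $M_t$, and she receives and observes a value $V_t\in[0,1]$. Otherwise $V_t$ remains hidden.

The values are i.i.d. with law $\nu$, mean $v$ and variance $w$. The $M_t$ are i.i.d. with distribution function $F$, and are independent of the values. We write $f$ for the derivative of $F$ wherever it exists.

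### 1.2 Related Works

Weed et al. (2016) introduced the algorithm UCBID and proved a logarithmic minimax lower bound. The closest work is that of Achddou et al. (2021). Assuming that $f\le\beta$ just to the right of $v$, their Theorems 2 and 3 bound the regrets of kl-UCBID and Bernstein-UCBID, to first order, by
$$8\gamma\,\frac{\beta\,v(1-v)}{F(v)}\log^2T\qquad\text{and}\qquad 8\gamma\,\frac{\beta\,w}{F(v)}\log^2T, \tag{1}$$
where $\gamma$ is the exploration parameter. For Bernoulli values and $\underline\beta\le f\le\beta$, their Theorem 4 gives the lower bound $\frac{\underline\beta v(1-v)}{16F(v)}\log T$ for optimistic strategies. Their Theorem 5 bounds the worst-case regret of kl-UCBID by $O(\log^2T)$ for such densities, and by $O(\sqrt T\log T)$ in general. Other formats and value models are treated by Feng et al. (2018), Wen et al. (2026) and Heymann and Sakhi (2026).

The problem is also a one-armed bandit with covariate $M_t$. In a parametric, Bayesian and discounted setting, Woodroofe (1979) and Sarkar (1991) showed that myopic play is asymptotically optimal, under conditions that provide observations for free. The principle that nearly greedy play should be optimal to first order goes back to them. For Gaussian rewards, Goldenshluger and Zeevi (2009) obtained the minimax order $\log T$ with a tuned forced-sampling policy. Their upper and lower constants do not match, and their upper bounds require the analogue of $F(v)$ to be bounded away from zero.

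The order $\log T$ is thus known in a neighboring model. Our concern is the exact constant, the second-order term, and uniformity as $v\to0$.

### 1.3 Main Contributions

Section 3 introduces the algorithm LaplaceBID. Theorem 1 replaces (1) by
$$\frac{w f(v)}{2F(v)}\,\log T .$$
Theorem 2 shows that this is optimal among all strategies, for every $F$ and almost every $v$. Theorem 3 gives bounds that are uniform in $v$. Theorem 4 determines the minimax regret of each regular $F$ up to an additive constant, and shows that LaplaceBID is within $O(\log\log T)$ of it.

Section 4 returns to optimistic strategies. Theorem 6 divides the bound (1) for kl-UCBID by 16, under the same density assumption. Theorem 7 raises the lower bound for optimistic strategies from order $\log T$ to order $\log^2T$, with a matching constant.

## 2. Model and Assumptions

Let $N_t$ be the number of wins in the first $t$ rounds. Let $X_n$ be the $n$-th observed value, and $S_n=X_1+\dots+X_n$. Bidding $b$ instead of $v$ costs
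$$r(b)=\mathbb E\big[(M_t-v)\mathbb 1\{v<M_t\le b\}+(v-M_t)\mathbb 1\{b<M_t\le v\}\big]=\int_v^b\big(F(b)-F(x)\big)dx, \tag{2}$$
and the regret is $R_T=\sum_{t\le T}\mathbb E\,r(B_t)$. Strategies may be randomized. In all lower bounds, they may also know $F$ and observe every past $M_t$.

**Assumption 1 (Local regularity).** $0<v<1$, $F(v)>0$, and $F$ is differentiable at $v$.

This condition is two-sided, so it is not implied by the one-sided density bound behind (1). By Lebesgue's theorem, however, it holds for *every* $F$ at almost every $v$ with $F(v)>0$. In particular, it allows reserve prices and other atoms away from $v$.

The finer worst-case results use two further assumptions.

**Assumption 2 (Global regularity).** $F$ has a Lipschitz, strictly positive density on $[0,1]$.

Define
$$c_F(v)=\frac{v(1-v)f(v)}{2F(v)} .$$
Under Assumption 2, $c_F$ extends to a Lipschitz function on $[0,1]$, with $c_F(0)=1/2$ and $c_F(1)=0$. We denote its maximum by $c^*$.

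**Assumption 3 (Finite order at zero).** Either $c_F(0)<c^*$, or there is $k\ge1$ such that $c^*-c_F(v)\asymp v^k$ as $v\downarrow0$.

Here $\asymp$ means equality up to positive constant factors. Both assumptions hold when $F$ has a positive real-analytic density on $[0,1]$.

## 3. A Nearly Greedy Algorithm

### 3.1 Specification of the Algorithm

Fix a non-increasing sequence $\varepsilon_n\to0$ with $1/(n+2)\le\varepsilon_n\le1$. Let
$$b_n=\frac{S_n+1}{n+2}$$
be Laplace's estimate of $v$. In round $t$, with $n=N_{t-1}$, **LaplaceBID** draws a fresh standard exponential variable $\xi_t$ and bids
$$B_t=\begin{cases}b_n&\text{with probability }1-\varepsilon_n,\\[2pt] \min\Big\{1,\Big(\sqrt{b_n}+2\sqrt{\xi_t/(n+2)}\Big)^2\Big\}&\text{with probability }\varepsilon_n.\end{cases}$$
The pseudo-count keeps the bids positive when $v$ is small. The rare random increases let the bidder recover when $b_n$ falls below the support of $F$. Mixing greedy play with occasional randomized exploration is in the spirit of Jin et al. (2023).

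The cost of exploration is measured by $\Lambda_T=\sum_{n<T}\varepsilon_n/(n+2)$, which is always $o(\log T)$. It is bounded for the default choice $\varepsilon_n=(\log(n+3))^{-3/2}$.

### 3.2 Upper Bound on the Regret

**Theorem 1.** *Under Assumption 1, for every law $\nu$, LaplaceBID satisfies*
$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le\frac{w f(v)}{2F(v)} .$$
*If $F$ has a Lipschitz density near $v$, then $R_T\le\frac{wf(v)}{2F(v)}\log T+O(1+\Lambda_T)$.*

The proof is in Appendix B. The bound involves the true variance, although the algorithm never estimates it.

### 3.3 Lower Bound on the Regret of Arbitrary Strategies

Any non-degenerate law $\nu$ on $[0,1]$ generates a family of tilted laws, proportional to $e^{\theta x}\nu(dx)$. We index this family by the mean, as $(\nu_v)_{v\in J}$ with $J$ an open interval, and write $w(v)$ for the variance. The Bernoulli family is one example.

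**Theorem 2.** *For every $F$, every such family and every strategy,*
$$\liminf_{T\to\infty}\frac{R_T(\nu_v)}{\log T}\ge\frac{w(v)f(v)}{2F(v)}$$
*for Lebesgue-almost every $v\in J$ with $F(v)>0$.*

An exceptional set is necessary, since always bidding $v_0$ has no regret at $v_0$.

**Idea of the proof.** We read each bid as a forecast of the next observed value, so that a strategy becomes a universal code. Near $v$, the regret per win is about $w(v)f(v)/F(v)$ times the redundancy per symbol. For almost every $v$, the total redundancy is at least about $\frac12\log T$. This last fact is a version of the theorem of Rissanen (1984), which Barron and Hengartner (1998) applied to superefficiency in estimation. Appendix C proves a censored version that loses only an additive constant, as Theorem 4 requires.

### 3.4 Analysis of Worst Case Regrets

**Theorem 3.** *For all $\nu$ and $T$, LaplaceBID satisfies the following bounds, where $C$ is a universal constant.*

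1. *For every $F$, $R_T\le C\sqrt{T/\varepsilon_T}$.*
2. *If $F$ has a density with $0<\underline\beta\le f\le\beta$, then $R_T\le\frac{\beta}{2\underline\beta}\,(1+\log T+C\Lambda_T)$.*
3. *Under Assumption 2, $R_T\le c_F(v)\log T+C_F(1+\Lambda_T)$, where $C_F$ depends only on $F$.*

The proof is in Appendix D. For example, $\varepsilon_n=1/\log\log(n+16)$ gives regret $O(\sqrt{T\log\log T})$ for every $F$ and preserves all the leading constants above.

Let $R_T^*$ be the infimum of $\sup_\nu R_T$ over all strategies, which may now depend on both $F$ and $T$.

**Theorem 4.** *Under Assumption 2,*
$$c^*\log T-2c^*\log\log T-O(1)\le R^*_T\le c^*\log T+O(1). \tag{3}$$
*If Assumption 3 also holds, then $R_T^*=x_T+O(1)$, where $x_T$ is the unique solution of*
$$\sqrt T\int_0^1\exp\Big(-\frac{x_T}{2c_F(v)}\Big)dv=1. \tag{4}$$
*The $O(1)$ terms depend only on $F$.*

With its default tuning, LaplaceBID is therefore within $2c^*\log\log T+O(1)$ of the minimax regret, simultaneously for all $F$ satisfying Assumption 2.

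**Corollary 5.** *Let $F$ have a positive real-analytic density on $[0,1]$, and let $k$ be the largest order of a zero of $c^*-c_F$ in $[0,1]$. Then*
$$R^*_T=c^*\log T-\frac{2c^*}{k}\log\log T+O(1).$$
*For uniform competing bids, $R^*_T=\frac12\log T-\log\log T+O(1)$.*

*Proof.* The function $c_F$ is analytic and non-constant, so it has finitely many maximizers, each of finite order. Hence $\int_0^1e^{-x/(2c_F(v))}dv\asymp x^{-1/k}e^{-x/(2c^*)}$ as $x\to\infty$, and it remains to solve (4). In the uniform case, $c_F(v)=(1-v)/2$. ∎

**Idea of the proof.** Equation (4) is a Kraft inequality at equality. A regret of $x$ at $v$ corresponds to a code length of $x/(2c_F(v))$, and there are about $\sqrt T$ distinguishable means.

For the upper bound, we use the integrand of (4) as a prior and bid the posterior mean. The coding analogy breaks down for small $v$ before the first nonzero value is seen, because low bids cause long waits. That phase needs its own bid schedule. Appendix E gives the details.

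## 4. Optimistic Algorithms

### 4.1 kl-UCBID

Let $\mathrm{kl}$ denote the Bernoulli divergence. After a first bid equal to 1, kl-UCBID bids the largest $x\le1$ such that $n\,\mathrm{kl}(S_n/n,x)\le\gamma\log t$, where $n=N_{t-1}$. For every law $\nu$ on $[0,1]$ and all $t\ge3$, Theorem 10 of Garivier and Cappé (2011) gives
$$\mathbb P(B_t<v)\le e\lceil\gamma\log^2t\rceil\,t^{-\gamma}. \tag{5}$$

**Theorem 6.** *Let $\gamma>1$, $0<v<1$ and $F(v)>0$. If $F$ has a density bounded by $\beta$ on some interval $[v,v+\Delta]$, then kl-UCBID satisfies*
$$\limsup_{T\to\infty}\frac{R_T}{\log^2T}\le\gamma\,\frac{\beta\,v(1-v)}{2F(v)} .$$
*Under Assumption 1, the same bound holds with $\beta=f(v)$.*

### 4.2 Lower Bound on the Regret of Optimistic Strategies

**Theorem 7.** *Let the values be Bernoulli, and let Assumption 1 hold at $v$. Suppose that, for some $\gamma,\Delta,t_0>0$, a strategy satisfies $\mathbb P_u(B_t<u)\le t^{-\gamma}$ for all $t\ge t_0$ and all means $u\in[v,v+\Delta]$. Then its regret at $v$ satisfies*
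$$\liminf_{T\to\infty}\frac{R_T}{\log^2T}\ge\gamma\,c_F(v).$$

Both theorems are proved in Appendix F. By (5), Theorem 7 applies to kl-UCBID with any exponent smaller than $\gamma$. For Bernoulli values, its regret is therefore $(\gamma c_F(v)+o(1))\log^2T$. Optimism at level $t^{-\gamma}$ multiplies the optimal regret by $\gamma\log T$.

## 5. Conclusion

The optimal regret in stochastic second-price auctions is $\frac{wf(v)}{2F(v)}\log T$, and an almost greedy rule attains it. The extra logarithm in earlier bounds is inherent to optimism. For regular $F$, the minimax regret is given by (4) up to a bounded term. The strategy that attains (4) uses $F$ and $T$, and we leave open whether its $\log\log T$ gain is possible without this knowledge.

## References

- J. Achddou, O. Cappé, A. Garivier. Efficient algorithms for stochastic repeated second-price auctions. *ALT*, 2021.
- A. Barron, N. Hengartner. Information theory and superefficiency. *Ann. Statist.*, 1998.
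- B. Clarke, A. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inf. Theory*, 1990.
- Z. Feng, C. Podimata, V. Syrgkanis. Learning to bid without knowing your value. *EC*, 2018.
- A. Garivier, O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 2011.
- A. Goldenshluger, A. Zeevi. Woodroofe's one-armed bandit problem revisited. *Ann. Appl. Probab.*, 2009.
- B. Heymann, O. Sakhi. Learning to bid in repeated second-price auctions with dynamic values and aggregated feedback. arXiv:2605.28133, 2026.
- T. Jin, X. Yang, X. Xiao, P. Xu. Thompson sampling with less exploration is fast and optimal. *ICML*, 2023.
- S. Kamath, A. Orlitsky, D. Pichapati, A. T. Suresh. On learning distributions from their samples. *COLT*, 2015.
- T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inf. Theory*, 1984.
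- J. Sarkar. One-armed bandit problems with covariates. *Ann. Statist.*, 1991.
- J. Weed, V. Perchet, P. Rigollet. Online learning in repeated auctions. *COLT*, 2016.
- Y. Wen, Z. Hu, Y. Han, Y. Yao, Z. Zhou. The (marginal) value of a search ad: an online causal framework for repeated second-price auctions. arXiv:2605.01756, 2026.
- M. Woodroofe. A one-armed bandit problem with a concomitant variable. *J. Amer. Statist. Assoc.*, 1979.

# Supplementary Material

**Outline.** Appendix A collects general lemmas. Appendices B to E prove Theorems 1 to 4, in that order. Appendix F treats optimistic strategies.

**Additional Notation.**

- We draw $X_1,X_2,\dots$ in advance, i.i.d. and independently of the $M_t$ and of the bidder's randomization. The $n$-th win reveals $X_n$. This leaves the law of the observations unchanged.
- Throughout, $m=n+2$ and $\bar X_n=S_n/n$, with $\bar X_0=1/2$.
- We set $\chi(b)=\frac{(b-v)^2}{b(1-b)}$ and $Z_n=\big(\sqrt{mv}-\sqrt{S_n+1}\big)_+$.
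- Where $F(b)>0$, the *regret per win* is $g(b)=r(b)/F(b)$.
- The constant $C$ may change from line to line, and never depends on $n$, $t$ or $T$.

## A. General Lemmas

### A.1 The Regret per Win

To the left of $v$, the function $g$ is non-increasing, because $r$ is non-increasing there and $F$ is non-decreasing. To the right of $v$, it equals $\mathbb E[(M_t-v)_+\mid M_t\le b]$, which is non-decreasing. Under Assumption 1, (2) gives, as $b\to v$,
$$r(b)=\Big(\frac{f(v)}2+o(1)\Big)(b-v)^2,\qquad g(b)=\Big(\frac{f(v)}{2F(v)}+o(1)\Big)(b-v)^2. \tag{6}$$

The next lemma is an exact form of the resampling argument of Achddou et al. (2021).

**Lemma 8.** *Suppose that, when $N_{t-1}=n$, the law of $B_t$ given the past is a function $\mu_n$ of $X_1,\dots,X_n$, with $\int F\,d\mu_n>0$. Then*
$$R_T=\sum_{n<T}\mathbb E\big[\rho_n\mathbb 1\{N_T>n\}\big],\qquad\text{where }\ \rho_n=\frac{\int r\,d\mu_n}{\int F\,d\mu_n}.$$

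*Proof.* On $\{N_{t-1}=n\}$, we have $\mathbb E[r(B_t)\mid\text{past}]=\rho_n\,\mathbb P(M_t\le B_t\mid\text{past})$. Sum over $t$ and $n$, and use $\sum_{t\le T}\mathbb 1\{N_{t-1}=n,M_t\le B_t\}=\mathbb 1\{N_T>n\}$. ∎

### A.2 Moments of Laplace's Estimate

**Lemma 9.** *For every $\nu$ and $n\ge0$, with a universal constant $C$:*

1. $\mathbb E\chi(b_n)\le1/(n+1)$ *and* $\mathbb E(b_n-v)^2\le w/m+1/m^2$;
2. $\mathbb E e^{Z_n^2/2}\le C$;
3. $\mathbb E\chi(b_n)^2\le C/m^2$.

The first inequality is classical for discrete data; see Kamath et al. (2015).

*Proof.* (1) By exchangeability,
$$\mathbb E\frac{v}{S_n+1}=\mathbb E\frac{X_{n+1}}{S_n+1}\le\mathbb E\Big[\frac{X_{n+1}}{S_{n+1}}\mathbb 1\{S_{n+1}>0\}\Big]\le\frac1{n+1}.$$
Apply the same bound to the variables $1-X_i$, and use $\chi(b)=\frac{v^2}b+\frac{(1-v)^2}{1-b}-1$. Also, $\mathbb E(b_n-v)^2=(nw+(1-2v)^2)/m^2$.

(2) For $0<s\le nv$ and $\lambda\ge0$, Chernoff's method gives $\mathbb P(S_n\le s)\le\exp(\lambda s-nv(1-e^{-\lambda}))$. Take $e^{\lambda}=\sqrt{nv/s}$ and use $\lambda\le e^\lambda-1$. The bound becomes $\exp(-(\sqrt{nv}-\sqrt s)^2)$.

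Thus $D=(\sqrt{nv}-\sqrt{S_n})_+$ satisfies $\mathbb P(D\ge y)\le e^{-y^2}$. Since $Z_n\le D+\sqrt2$, we have $Z_n^2/2\le\frac34D^2+3$, and the claim follows.

(3) Put $Y=S_n+1$. Since $\chi(b)=\frac{(b-v)^2}{b}+\frac{(b-v)^2}{1-b}$, by symmetry it suffices to bound $\mathbb E[(Y-mv)^4/Y^2]$ by a constant.

On $\{Y\ge mv/4\}$, use $Y\ge\max(1,mv/4)$ and $\mathbb E(Y-mv)^4\le C(1+mv)^2$. On the complement, $Z_n\ge\sqrt{mv}/2$. The ratio is then at most $(mv)^4\le(2Z_n)^8$, and part 2 applies. ∎

### A.3 Comparison with Divergences

**Lemma 10.** *Under Assumption 2, there are constants $L$ and $C$, depending only on $F$, such that the following holds for $b\in(0,1)$.*

1. *We have $g(b)\le\psi(b):=(c_F(v)+L|b-v|)\chi(b)$. The function $\psi$ is convex, and*
$$\mathbb E\psi(b_n)\le\frac{c_F(v)}{n+1}+\frac{C}{m^{3/2}},\qquad\mathbb E\psi(b_n)^2\le\frac C{m^2}.$$
2. *If $0<v<1$, then*
$$|g(b)-2c_F(v)\,\mathrm{kl}(v,b)|\le \frac{C|b-v|^3}{\min\{b,v,1-b,1-v\}^2}.$$

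*Proof.* We have $g(b)=G(v,b)\chi(b)$, where
$$G(v,b)=(1-b)\,\frac{\int_0^1s\,f(v+s(b-v))\,ds}{\int_0^1f(sb)\,ds}.$$
This function is Lipschitz on $[0,1]^2$, and $G(v,v)=c_F(v)$. Hence $g\le\psi$.

Convexity holds because $\frac1{b(1-b)}=\frac1b+\frac1{1-b}$ and $(x,y)\mapsto|x|^p/y$ is convex on $\{y>0\}$ for $p\ge2$. The moment bounds follow from Lemma 9 and $|b-v|\le\min\{1,\sqrt{\chi(b)}\}$.

For part 2, write $2\,\mathrm{kl}(v,b)=(b-v)^2/(y(1-y))$ for some $y$ between $v$ and $b$. Then apply the mean value theorem to $y\mapsto1/(y(1-y))$. ∎

## B. Proof of Theorem 1

We first record two properties of LaplaceBID. Every bid is at least $b_n$, and an exploratory bid is at least $v$ whenever $\xi_t\ge Z_n^2/4$. Therefore
$$\int F\,d\mu_n\ge\max\big\{F(b_n),\ \varepsilon_nF(v)e^{-Z_n^2/4}\big\}. \tag{7}$$
Since $b_n\ge1/m$, an exploratory bid exceeds $b_n$ by at most $4(\sqrt{\xi_t}+\xi_t)\sqrt{b_n/m}$. So if $r(b)\le K(b-v)^2$ for all $b$, and $F(b_n)>0$, then
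$$\rho_n\le g(b_n)+CK\varepsilon_n\,\frac{(b_n-v)^2+b_n/m}{F(b_n)}, \tag{8}$$
with a universal constant $C$.

Under Assumption 1, such a $K$ exists by (6). Fix $\kappa>f(v)/(2F(v))$. Choose $\eta>0$ such that $F(b)\ge F(v)/2$ and $g(b)\le\kappa(b-v)^2$ whenever $|b-v|\le\eta$. By (8) and Lemma 9,
$$\mathbb E\big[\rho_n\mathbb 1\{|b_n-v|\le\eta\}\big]\le\kappa\Big(\frac wm+\frac1{m^2}\Big)+\frac{C\varepsilon_n}m .$$
For the complementary event, use (7), $r\le1$ and $\varepsilon_n\ge1/m$. The Cauchy–Schwarz inequality gives
$$\mathbb E\big[\rho_n\mathbb 1\{|b_n-v|>\eta\}\big]\le\frac{m}{F(v)}\Big(\mathbb Ee^{Z_n^2/2}\;\mathbb P(|b_n-v|>\eta)\Big)^{1/2}.$$
This is summable in $n$, by Lemma 9 and Hoeffding's inequality. Lemma 8 then gives $R_T\le\kappa w\log T+O(1+\Lambda_T)$, which proves the first claim.

If the density is Lipschitz near $v$, use instead the local bound $g(b)\le\frac{f(v)}{2F(v)}(b-v)^2+C|b-v|^3$. The cubic terms are summable, since $\mathbb E|b_n-v|^3\le Cm^{-3/2}$. ∎

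## C. Proof of the Lower Bound for Arbitrary Strategies

Let $d(v,u)=\mathrm{KL}(\nu_v,\nu_u)$. In an exponential family, $d(v,u)=\int_v^u\frac{x-v}{w(x)}dx$, so $d(v,u)\sim\frac{(u-v)^2}{2w(v)}$ as $u\to v$.

**Lemma 11.** *Let $I=[a,a']\subset J$ with $F(a)>0$, let $\bar d=\max_{I\times I}d$, and let $(h_n)_{n\ge0}$ be positive numbers. For every strategy and every $T$, there is a measurable function $D_T\ge0$ on $I$ such that*
$$\int_Ie^{-D_T(v)}dv\le2e\sqrt{\frac{2a'}{TF(a)}}, \tag{9}$$
*and such that, for all $v\in I$ and $\kappa>0$,*
$$\kappa D_T(v)\le R_T(\nu_v)+\sum_{n\ge0}\Big(e_n+\kappa\bar d\;\mathbb P_v(|\bar X_n-v|>h_n)\Big). \tag{10}$$
*Here $e_n=\sup\{(\kappa d(v,u)-g(u))_+:u\in I,\ |u-v|\le2h_n\}$.*

*Proof.* We may assume that $B_t\ge a$. Indeed, raising each bid to at least $a$, and discarding the extra observations, does not increase the regret at any $v\in I$. Then $R_T=\mathbb E\sum_tg(B_t)\mathbb 1\{M_t\le B_t\}$.

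Let $\hat v_n$ be the projection of $\bar X_n$ on $I$. With $n=N_{t-1}$, let $\tilde B_t$ be the projection of $B_t$ on $I\cap[\hat v_n-h_n,\hat v_n+h_n]$.

The history consists of the bidder's random seed, the bids $M_1,\dots,M_T$, and the revealed values. Let $P_v$ be its law under $\nu_v$. Let $Q$ be its law when the value revealed in a winning round $t$ is drawn from $\nu_{\tilde B_t}$. The law $Q$ does not depend on $v$. By the chain rule,
$$D_T(v):=\mathrm{KL}(P_v,Q)=\mathbb E_v\sum_{t\le T}d(v,\tilde B_t)\mathbb 1\{M_t\le B_t\}.$$

If $|\bar X_n-v|\le h_n$, then $v$ lies in the interval onto which $B_t$ is projected. So $\tilde B_t$ lies between $v$ and $B_t$, and within $2h_n$ of $v$. The monotonicity of $g$ on each side of $v$ gives $\kappa d(v,\tilde B_t)\le g(B_t)+e_n$. Otherwise we use $d(v,\tilde B_t)\le\bar d$. Each $n$ corresponds to at most one winning round, which proves (10).

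For (9), let $\check v$ be the mean of the values in the $K$ rounds with $M_t\le a$, and set $\check v=0$ if $K=0$. All these rounds are won, so $\check v$ is a function of the history. The variable $K$ is binomial with parameters $T$ and $F(a)$, and $w(v)\le v$. Hence
$$\mathbb E_v(\check v-v)^2\le\mathbb E\frac{2v}{K+1}\le\sigma^2:=\frac{2a'}{TF(a)} .$$
Apply the variational inequality $\mathrm{KL}(P,Q)\ge-\mathbb E_P\varphi-\log\mathbb E_Qe^{-\varphi}$ to $\varphi=|\check v-v|/\sigma$. It yields
$$e^{-D_T(v)}\le e\,\mathbb E_Qe^{-|\check v-v|/\sigma}.$$
Integrating over $v$ gives (9). ∎

**Proof of Theorem 2.** Up to one point, countably many intervals $I$ as in Lemma 11 cover $\{v\in J:F(v)>0\}$. Fix one of them, and take $h_n=(n+1)^{-2/5}$.

By (9) and Markov's inequality, the set of $v$ with $D_{2^j}(v)\le\frac12\log2^j-2\log j$ has measure $O(j^{-2})$. By the Borel–Cantelli lemma, $\liminf_jD_{2^j}(v)/\log2^j\ge1/2$ for almost every $v\in I$.

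Take such a $v$ at which $f(v)$ exists. If $f(v)=0$, there is nothing to prove. Otherwise let $0<\kappa<w(v)f(v)/F(v)$. By (6), $e_n=0$ for large $n$. By Hoeffding's inequality, the series in (10) is then finite. Since $R_T$ is non-decreasing in $T$, we obtain $\liminf_TR_T/\log T\ge\kappa/2$. Let $\kappa$ increase to $w(v)f(v)/F(v)$. ∎

## D. Proof of Theorem 3

**Parts 2 and 3.** We have $r(b)\le\frac\beta2(b-v)^2$ and $F(b)\ge\underline\beta b$. By (8) and Lemma 9,
$$\mathbb E\rho_n\le\mathbb Eg(b_n)+C\,\frac{\beta}{\underline\beta}\,\frac{\varepsilon_n}m .$$
For part 2, use $g\le\frac{\beta}{2\underline\beta}\chi$ and Lemma 9. For part 3, use Lemma 10. In both cases, Lemma 8 concludes the proof.

**Part 1.** We bound the two terms of (2) separately.

*Overbidding.* Overbidding costs something only in a winning round. With $n=N_{t-1}$, this cost is at most
$$(B_t-v)_+\le|b_n-v|+2\big(\sqrt{B_t}-\sqrt{b_n}\big)\le|b_n-v|+4\sqrt{\xi_t/m}.$$
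Each $n$ occurs in at most one winning round, and $\sum_{n<T}\mathbb E|b_n-v|\le C\sqrt T$. By Hölder's inequality,
$$\sum_{\text{wins}}\sqrt{\xi_t/m}\le\Big(\sum_{t\le T}\xi_t^2\Big)^{1/4}\Big(\sum_{n<T}m^{-2/3}\Big)^{3/4}.$$
The expectation of the right-hand side is at most $C\sqrt T$.

*Underbidding.* The total cost is $\int_0^v\mathbb EK(x)\,dx$, where $K(x)=\#\{t\le T:B_t<M_t\le x\}$. Given the past, a round with $N_{t-1}=n$ is counted in $K(x)$ with probability at most $F(v)\mathbb 1\{b_n<x\}$. Comparing with (7), and summing as in Lemma 8, we get
$$\mathbb EK(x)\le\varepsilon_T^{-1}\sum_{n<T}\mathbb E\big[e^{Z_n^2/4}\mathbb 1\{b_n<x\}\big].$$
If $b_n<x$, then $Z_n\ge\sqrt m\,(v-x)/2$. By Lemma 9, the $n$-th term is therefore at most $Ce^{-m(v-x)^2/16}$. Hence
$$\mathbb EK(x)\le\min\Big\{T,\ \frac C{\varepsilon_T(v-x)^2}\Big\},$$
and the integral of this bound is at most $C\sqrt{T/\varepsilon_T}$. ∎

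## E. Proof of Theorem 4

In this appendix $T$ is large, and constants depend only on $F$ and on parameters chosen as functions of $F$.

It suffices to consider Bernoulli values. This is clear for the lower bounds. For the upper bound, the bidder replaces each observation $X_n$ by a Bernoulli variable with mean $X_n$.

### E.1 A Kraft Inequality

Let $R$ be the worst-case regret of an arbitrary strategy. We claim that
$$\sqrt T\int_I\exp\Big(-\frac R{2c_F(v)}\Big)dv\le C \tag{11}$$
for $I=[\delta,1-\delta]$ with $\delta>0$ fixed, and also for $I=[a,2a]$, uniformly in $0<a\le1/4$.

On these intervals $c_F$ is bounded below, and the right-hand side of (9) is at most $C/\sqrt T$. It is therefore enough to bound the series in (10) by a constant when $\kappa=2c_F(v)$.

For $I=[\delta,1-\delta]$, take $h_n=(n+1)^{-2/5}$. Lemma 10 gives $e_n\le C(n+1)^{-6/5}$, and Hoeffding's inequality handles the probabilities.

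For $I=[a,2a]$, take $h_n=a(1+na)^{-2/5}$. Then $e_n\le Ca(1+na)^{-6/5}$ and $\bar d\le a$. Bernstein's inequality gives
$$\mathbb P_v(|\bar X_n-v|>h_n)\le2\exp\big(-na(1+na)^{-4/5}/5\big).$$
Both sums are bounded uniformly in $a$, by comparison with integrals. This proves (11).

To obtain the lower bound in (3), restrict (11) to an interval of length $1/\log T$ around an interior maximizer of $c_F$. If $0$ is a maximizer, use $[1/\log T,2/\log T]$ instead. On this interval $c_F\ge c^*-C/\log T$, and the bound follows. The upper bound in (3) is part 3 of Theorem 3, with the default tuning.

### E.2 The Lower Bound $R_T^*\ge x_T-C$

Since $c_F$ is Lipschitz, for $x\ge1$ we have
$$\frac{e^{-x/(2c^*)}}{Cx}\le\int_0^1e^{-x/(2c_F(v))}dv\le e^{-x/(2c^*)}.$$
Consequently,
$$x_T=c^*\log T+O(\log\log T). \tag{12}$$

We call $c_F(0)=c^*=1/2$ the *boundary case*. Fix $\delta\in(0,1/8)$ such that $c_F<c^*$ on $(0,3\delta]\cup[1-3\delta,1]$. In the boundary case we also require $c^*-c_F(v)\asymp v^k$ on $(0,3\delta]$, and we set $a=(\log T)^{-1/k}$.

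Let $\omega$ be the probability measure with density $\sqrt T\exp(-x_T/(2c_F(v)))$. By (12), $\omega([1-\delta,1])\to0$. Outside the boundary case, $\omega([0,\delta])\to0$ as well. In the boundary case, $\frac1{2c_F(v)}-1\asymp v^k$ on $(0,\delta]$ and $x_T\asymp a^{-k}$, so
$$\omega([0,\delta])\asymp\omega([a,2a])\asymp a\sqrt T\,e^{-x_T}. \tag{13}$$

In all cases, one of the intervals allowed in (11) has $\omega(I)\ge1/C$. If $R<x_T$, then (11) gives $e^{(x_T-R)/(2c^*)}\omega(I)\le C$. Hence $R\ge x_T-C$.

### E.3 The Upper Bound $R^*_T\le x_T+C$

**The strategy.** Let $\Pi$ be the sum of Lebesgue measure on $[0,1]$ and the restriction of $\omega$ to $[2\delta,1-2\delta]$. Its total mass is at most 2. Let $p_n$ be the posterior mean after $n$ observations, under the prior proportional to $\Pi$.

The strategy bids $p_n$ when $N_{t-1}=n$, with one exception. In the boundary case, as long as $S_n=0$, it bids
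$$z_n=\max\Big\{\frac1{m^2},\frac1{m+n_0}\Big\},\qquad n_0=\frac\theta a .$$
The constant $\theta>0$ is fixed in Case 3 below.

By Lemma 8, we need to sum the expected values of $g$ at these bids. We have $g(b)\le C/b$. So when $v\ge\delta$, the exceptional bids cost at most $C\sum_nm^2(1-\delta)^n\le C$.

**Two posterior estimates.** Let $\ell_n$ be the maximal likelihood of $X_1,\dots,X_n$. The likelihood at $u$ is $\ell_ne^{-n\,\mathrm{kl}(\bar X_n,u)}$. Its Lebesgue integral is $\big((n+1)\binom n{S_n}\big)^{-1}\ge\ell_n/(n+1)$.

The divergence of the posterior from the prior is non-negative. So the posterior expectation of $n\,\mathrm{kl}(\bar X_n,u)$ is at most $\log(2n+2)$. By the Pinsker and Jensen inequalities,
$$2n(p_n-\bar X_n)^2\le\log(2n+2). \tag{14}$$
Moreover, $b_n$ is the posterior mean under Lebesgue measure. Hence $p_n=(1-\lambda_n)b_n+\lambda_np_n'$, where $p'_n\in[2\delta,1-2\delta]$, $\lambda_n\in[0,1]$ and
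$$\lambda_n\le(n+1)\sup_{u\in[2\delta,1-2\delta]}e^{-2n(\bar X_n-u)^2}. \tag{15}$$

**Case 1: $v\in[\delta,1-\delta]$.** By (14) and Hoeffding's inequality, $p_n\in[\delta/2,1-\delta/2]$ except with probability $Ce^{-n/C}$. We always have $p_n\ge\min\{1/m,2\delta\}$, and hence $g(p_n)\le Cm$. By (14) again, $\mathbb E|p_n-v|^3\le C(m^{-1}\log m)^{3/2}$, which is summable. Part 2 of Lemma 10 therefore gives
$$R_T\le2c_F(v)\sum_{n<T}\mathbb E\,\mathrm{kl}(v,p_n)+C.$$

By the chain rule, the sum is the divergence between $\mathrm{Ber}(v)^{\otimes T}$ and the Bayes mixture. We bound it in the usual way (see Clarke and Barron, 1990). Restrict the mixture to $U=[v-T^{-1/2},v+T^{-1/2}]$ and use convexity. This bounds the sum by
$$\log\frac2{\Pi(U)}+T\max_{u\in U}\mathrm{kl}(v,u)\le\log\frac1{\Pi(U)}+C .$$

If $v\in[3\delta,1-3\delta]$, then $\Pi(U)\ge\omega(U)\ge e^{-x_T/(2c_F(v))}/C$, because $1/c_F$ is Lipschitz on $[2\delta,1-2\delta]$. Thus $R_T\le x_T+C$.

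For the remaining $v$, we use $\Pi(U)\ge T^{-1/2}$, which gives $R_T\le c_F(v)\log T+C$. There $c_F$ is bounded away from $c^*$, so $R_T\le x_T+C$ by (12).

**Case 2: $v\notin[\delta,1-\delta]$.** By (15) and Hoeffding's inequality, $\sum_n\mathbb E\lambda_n\le C$. The convexity of $\psi$ gives
$$g(p_n)\le\psi(b_n)+C\lambda_n. \tag{16}$$
Suppose that $v>1-\delta$, or that $v<\delta$ outside the boundary case. Then Lemma 10 gives $R_T\le c_F(v)\log T+C$, which is again at most $x_T+C$ by (12).

**Case 3: $v<\delta$ in the boundary case.** By Lemma 8 and (16), $R_T\le A+A'+C$, where
$$A=\sum_n\mathbb E\big[\psi(b_n)\mathbb 1\{S_n\ge1,N_T>n\}\big],\qquad A'=\sum_n\psi(z_n)\,\mathbb P(S_n=0,N_T>n).$$
Let $\bar N\ge1$ be any upper bound on $\mathbb EN_T$. We use the convention $1/0=\infty$.

By Lemma 10 and the Cauchy–Schwarz and Markov inequalities, the $n$-th term of $A$ is at most
$$\frac Cm\min\Big\{nv,\frac{\bar N}{n+1}\Big\}^{1/2}.$$
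So the terms with $n\le1/v$ or $n\ge\bar N$ sum to at most $C$. For the other terms we use the first moment bound of Lemma 10. This gives
$$A\le c_F(v)\log_+(v\bar N)+C. \tag{17}$$

For $z\le1/2$, separating the cases $z\ge v$ and $z<v$ gives
$$\psi(z)\le \frac z2+Cz^2+C_1\frac{v^2}z,\qquad C_1=1+2L.$$
With $H=\min\{1/v,\bar N\}$, we have $\mathbb P(S_n=0,N_T>n)\le\min\{(1-v)^n,H/(n+1)\}$. Also, $\sum_nv^2(m+n_0)(1-v)^n\le2+vn_0$. Splitting the sum of the terms $z_n/2$ at $n=H$, we obtain
$$A'\le\tfrac12\log(1+H/n_0)+C_1vn_0+C. \tag{18}$$

Take first $\bar N=T$. Since $1\le n_0\le\theta\log T$, (17) and (18) show that $R_T\le C\log T$. Now $F(b)\le Cb$ and $r(b)\ge(b-v)^2/C$, so the Cauchy–Schwarz inequality gives
$$\mathbb EN_T=\sum_{t\le T}\mathbb EF(B_t)\le C\big(Tv+\sqrt{TR_T}\big).$$
We may therefore take $\bar N=C(Tv+\sqrt{T\log T})$.

If $v\le\sqrt{(\log T)/T}$, then (17) and (18) give $R_T\le\frac14\log T+O(\log\log T)\le x_T+C$.

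Otherwise $\bar N\le CTv$. Write $v=sa$, and let $\eta>0$ be such that $c_F(v)\le\frac12-\eta v^k$ on $[0,\delta]$. Since $v^k\log T=s^k$ and $v^k\log(1/v)$ is bounded,
$$A\le c_F(v)\log(Tv^2)+C\le\log(a\sqrt T)+\log s-\eta s^k+C .$$
Adding (18),
$$R_T\le\log(a\sqrt T)+\Big[\log s+\tfrac12\log\Big(1+\frac1{\theta s}\Big)+C_1\theta s-\eta s^k\Big]+C .$$
Choose $\theta=\eta/(2C_1)$. The bracket tends to $-\infty$ both as $s\to0$ and as $s\to\infty$, so it is bounded above. Finally, $\omega$ is a probability measure, so (13) gives $\log(a\sqrt T)\le x_T+C$. ∎

## F. Proofs for Optimistic Strategies

### F.1 Proof of Theorem 6

Fix $\eta\in(0,1/4)$, and let $n_t=\lceil(1-3\eta)F(v)t\rceil$. We have
$$N_{t-1}\ge\#\{\eta t\le s<t:M_s\le v\}-\#\{\eta t\le s<t:B_s<v\}.$$
The first count is at least $(1-2\eta)F(v)t$, except with exponentially small probability. By (5) and Markov's inequality, the second count exceeds $\eta F(v)t$ with probability $O(t^{-\gamma}\log^2t)$. Thus $\sum_t\mathbb P(N_{t-1}<n_t)<\infty$.

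Let $Y_t=\sup_{n\ge n_t}|\bar X_n-v|$. Doob's inequality for the reverse martingale $(\bar X_n)$ gives $\mathbb EY_t^2\le4w/n_t$. Hoeffding's inequality and a union bound give $\sum_t\mathbb P(Y_t>t^{-1/4})<\infty$.

Up to a bounded total error, we may therefore restrict round $t$ to the event $\{B_t\ge v,\ N_{t-1}\ge n_t,\ Y_t\le t^{-1/4}\}$. On this event, Pinsker's inequality shows that $B_t\to v$ uniformly. A Taylor expansion of $\mathrm{kl}$ then gives
$$0\le B_t-v\le Y_t+(1+o(1))\sqrt{\frac{2\gamma v(1-v)\log t}{n_t}} .$$
Under either hypothesis of the theorem, $r(b)\le(\beta/2+o(1))(b-v)^2$ as $b\downarrow v$. Since $\mathbb EY_t^2=O(1/t)$, round $t$ contributes at most
$$\Big(\frac{\gamma\beta v(1-v)}{(1-3\eta)F(v)}+o(1)\Big)\frac{\log t}t .$$
Use $\sum_{t\le T}\frac{\log t}t\sim\frac12\log^2T$, and let $\eta\to0$. ∎

### F.2 Proof of Theorem 7

As in Achddou et al. (2021), we use a different alternative in each round. We place it further from $v$, by a factor of order $\sqrt{\log t}$, and apply the change of measure of Lai and Robbins (1985).

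We may assume that $f(v)>0$. We need only consider horizons $T$ with $R_T\le\gamma c_F(v)\log^2T$. All the $o(1)$ terms below are uniform over $\log^3T\le t\le T$.

Fix $\eta>0$ and $0<\theta<\theta'<1$. Let $n_t=\lceil(1+\eta)F(v)t\rceil$, and define $u_t>v$ by
$$n_t\,\mathrm{kl}(v,u_t)=\theta\gamma\log t.$$
Let $L_t$ be the log-likelihood ratio of $X_1,\dots,X_{n_t}$ under $v$ against $u_t$. The event $\{B_t<u_t,\ N_{t-1}\le n_t\}$ depends on the values only through $X_1,\dots,X_{n_t}$. Hence
$$\mathbb P_v(B_t<u_t)\le\mathbb P_v(N_{t-1}>n_t)+\mathbb P_v(L_t>\theta'\gamma\log t)+t^{\theta'\gamma}\,\mathbb P_{u_t}(B_t<u_t).$$

The last term is $o(1)$ by hypothesis. The middle term is $o(1)$ by Chebyshev's inequality, since $L_t$ has mean $\theta\gamma\log t$ and variance $O(\log t)$.

For the first term, choose $h>0$ with $v+h<1$ and $F(v+h)\le(1+\eta/2)F(v)$. Then $r(v+h)>0$, and
$$N_{t-1}\le\#\{s<t:M_s\le v+h\}+\#\{s<t:B_s>v+h\}.$$
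The second count has mean at most $R_T/r(v+h)=o(t)$. By the Hoeffding and Markov inequalities, $\mathbb P_v(N_{t-1}>n_t)=o(1)$.

Thus $\mathbb P_v(B_t\ge u_t)=1-o(1)$. By (6), $r(u)\sim f(v)v(1-v)\,\mathrm{kl}(v,u)$ as $u\to v$. Since $r$ is non-decreasing to the right of $v$,
$$R_T\ge(1-o(1))\sum_{\log^3T\le t\le T}\frac{\theta\gamma f(v)v(1-v)\log t}{(1+\eta)F(v)\,t}=(1-o(1))\frac{\theta}{1+\eta}\,\gamma c_F(v)\log^2T .$$
Let $\eta\to0$ and $\theta\to1$. ∎
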